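\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, hyperref, amsmath, fullpage}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\p}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Two-sided small ball estimates for quasi-norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X=\sum\xi_ia_i$, where the $a_i$ are vectors in a finite dimensional quasi-normed space and the $\xi_i$ are independent, symmetric and unimodal. Assume that the $\xi_i$ satisfy a doubling condition, as all symmetric log-concave and symmetric stable laws do. We determine $-\log\p(\|X\|\le t)$ for every $t>0$, up to constant factors in its value and in $t$. The constants depend only on the quasi-triangle constant and the doubling constant. The answer is expressed through the mean cost of reweighting the summands so that their sum falls into a ball. For arbitrary independent symmetric summands, the same cost gives a dimension-free upper bound of Littlewood-Offord type. We also prove the conjecture of Aurzada, Lifshits and Linde on small deviations of symmetric stable vectors, for norms given by a countable supremum.
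\end{abstract}

\maketitle

\section{Introduction}

Equip $E=\R^n$ with a continuous quasi-norm $\|\cdot\|$ whose unit ball is $K$, so that $\|x+y\|\le C_K(\|x\|+\|y\|)$. For a random vector $X$ in $E$, put
\[
Q(X,t)=\sup_{x\in E}\p\big(\|X-x\|\le t\big).
\]
We look for a quantity which bounds the logarithms of $Q(X,t)$ and $\p(\|X\|\le t)$ from both sides, with constants that do not depend on $n$ and depend on $K$ only through $C_K$.

\smallskip

Most is known when $X$ is Gaussian and $\|\cdot\|$ is a norm. Kuelbs and Li \cite{KL93} and Li and Linde \cite{LL99} related the small ball exponent to metric entropy, which identifies it when it is regularly varying. Upper bounds for the probability in terms of geometric parameters of $K$ appear in \cite{LO05, KV07, PTV22}. Recently Mourtada \cite{Mou26} gave a quantitative characterization of Gaussian small ball probabilities, and showed that the Kuelbs-Li condition alone need not determine their order.

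\smallskip

For other distributions there are strong estimates in the Euclidean norm, for instance for log-concave vectors \cite{Pao12} and for linear images of product measures \cite{FS07, RV09, RV15}. For symmetric stable vectors and general norms, only half of the Kuelbs-Li correspondence survives, see \cite[Proposition 1.2]{ALL09}. Such a vector is a mixture of Gaussian vectors, and Aurzada, Lifshits and Linde \cite[Conjecture 5.1]{ALL09} conjectured that its small deviation rate is that of almost every vector in the mixture.

\smallskip

General quasi-norms were studied by Friedland, Giladi and Gu\'edon \cite{FGG16}. They used the inequality
\[
\p\big(\|X\|\le t\big)\le\frac{|K|}{\gamma_n(K)}\Big(\frac{C_Kt}{\pi}\Big)^n\int_{\R^n}\big|\E e^{i\langle u,X\rangle}\big|\,e^{-t^2|u|_2^2/2}\,du
\]
to treat continuous vectors as well as Littlewood-Offord sums. Here $\gamma_n$ is the standard Gaussian measure. This bound is one-sided, and it contains a factor exponential in $n$.

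\smallskip

We consider the same two kinds of vectors, using a different parameter. Let $X=X_1+\dots+X_N$ be a sum of independent symmetric random vectors. Define
\begin{align}\label{def rho}
\rho_X(t)=\E\min\Big\{|\theta|_2^2\,:\,|\theta|_\infty\le12,\ \Big\|\sum_{i=1}^N(1-\theta_i)X_i\Big\|\le t\Big\},\qquad
\Psi_X(t)=\int_t^\infty\rho_X(s)\,\frac{ds}{s}.
\end{align}
Thus one samples the summands and pays for the cheapest change of weights which brings the sum into $tK$. The notation suppresses the dependence on the choice of summands, and the number $12$ is only a convenient constant. Let $\rho^\circ_X$ and $\Psi_X^\circ$ be defined in the same way without the constraint on $|\theta|_\infty$. If $\|\cdot\|$ is a norm, separation of convex sets gives (with $0/0=0$)
\begin{align}\label{dual}
\rho^\circ_X(t)=\E\sup_{\|f\|_*=1}\frac{(f(X)-t)_+^2}{\sum_if(X_i)^2}.
\end{align}

Our main result, Theorem \ref{thm main}, concerns $X_i=\xi_ia_i$, where the $\xi_i$ are symmetric, unimodal and satisfy the doubling condition \eqref{regular}. It states that for every $t>0$,
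\begin{align}\label{main}
\exp\big(-C\,\Psi_X(t/C)\big)\le\p\big(\|X\|\le t\big)\le Q(X,t)\le\exp\big(-\Psi_X(Ct)/C\big),
\end{align}
where $C$ depends only on $C_K$ and the doubling constant. In this way the probability of a rare event is read off from unconditioned samples. The theorem covers symmetric log-concave and symmetric stable coefficients. We claim no novelty for the case of a Gaussian vector and a norm, for which see \cite{Mou26}. Section \ref{sec cont} also contains a quasi-norm version of the estimate of \cite{LO05} (Corollary \ref{cor lo}) and a proof of the conjecture of \cite{ALL09} for norms given by a countable supremum (Theorem \ref{thm stable}).

In Section \ref{sec lo}, Theorem \ref{thm lo}, we prove that $Q(X,t)\le\exp(-\rho_X(Ct)/C)$ for arbitrary independent symmetric summands. For Rademacher sums the exponent lies between $\rho_X$ and $\Psi_X$, up to constants, and both extremes occur.

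\smallskip

For the upper bound in \eqref{main} we expand uniform variables into digits. We then apply the transportation method of Marton \cite{Mar96} and Talagrand \cite{Tal96} to each digit, so that the contributions of different scales add up. For the lower bound we encode a uniform vector by repeated random rounding. The link between coding and small balls is familiar for Gaussian measures \cite{DFMS03}, and smoothing by a noise operator was used for Gaussian small ball estimates in \cite{PTV22}. In the absence of convexity we work with geometric series, a standard device in quasi-normed spaces \cite{KPR84}. The passage to general summands rests on inequalities of Maurey \cite{Mau91} and Talagrand \cite{Tal95}.

\smallskip

\noindent{\bf Notation.} The letters $C,c,C_1,\dots$ denote positive constants, which depend only on $C_K$ unless stated otherwise. Our estimates for quasi-norms allow a constant factor in the radius. By the Aoki-Rolewicz theorem \cite{KPR84} we may therefore assume that
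\[
\|x+y\|^r\le\|x\|^r+\|y\|^r
\]
for some $r=r(C_K)\in(0,1]$. The vectors $\eps$ and $U$ are uniformly distributed on $\{-1,1\}^N$ and $[-1,1]^N$. Products and absolute values of vectors in $\R^N$ are taken coordinatewise, and $\|v\|_{L_2}=(\E|v|_2^2)^{1/2}$. Shannon entropy is denoted by $H$.

A \emph{copy} of a random vector is a vector with the same law. Copies need not be independent. We enlarge the probability space when needed. In particular, if $Z=y+w$ and $Z'$ is a copy of $Z$, we may write $Z'=y'+w'$ with $(y',w')$ a copy of $(y,w)$. We often use the fact that removing an independent summand does not decrease $Q$.

\section{Two-sided estimates for continuous random vectors}\label{sec cont}

Let $L\ge2$. A positive random variable $W$ with a continuous distribution function is called \emph{$L$-regular} if its odds $h(s)=\p(W\le s)/\p(W>s)\in[0,\infty]$ satisfy
\begin{align}\label{regular}
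h(Ls)\ge2h(s),\qquad s>0.
\end{align}
If $\xi$ has a symmetric log-concave density, then $\p(|\xi|>2s)\le\p(|\xi|>s)^2$. Hence $1+h(2s)\ge(1+h(s))^2$ for $W=|\xi|$, and $|\xi|$ is $2$-regular. If $\xi$ is standard symmetric $\alpha$-stable with $\alpha<2$, then $h(s)$ is of order $s$ for $s\le1$ and of order $s^\alpha$ for $s\ge1$. So $|\xi|$ is $L$-regular with $L=L(\alpha)$.

\subsection{Small ball estimates and the cost of reweighting}

\begin{thm}\label{thm main}
Let $a_1,\dots,a_N\in E$. Let $\xi_1,\dots,\xi_N$ be independent random variables whose densities are even and non-increasing on $(0,\infty)$, and assume that each $|\xi_i|$ is $L$-regular. Then $X=\sum\xi_ia_i$, with summands $X_i=\xi_ia_i$, satisfies \eqref{main} for all $t>0$, where $C$ depends only on $C_K$ and $L$. If $\|\cdot\|$ is a norm, then \eqref{main} also holds with $\Psi_X^\circ$ in place of $\Psi_X$.
\end{thm}

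Some assumption like \eqref{regular} is needed. Take $n=N=1$, and let $X$ be the equal mixture of the uniform laws on $[-1,1]$ and $[-t,t]$. Then $Q(X,t)\ge1/2$, while $\Psi_X(Ct)$ is of order $\log(1/t)$ as $t\to0$.

The main work is the case of uniform coefficients. For $a=(a_1,\dots,a_N)$ and $u\in\R^N$ put $\|u\|_a=\|\sum u_ia_i\|$. For a random vector $Z$ in $\R^N$ put $Q_a(Z,t)=Q(\sum Z_ia_i,t)$. Let $\rho_a,\Psi_a,\rho_a^\circ,\Psi_a^\circ$ be the parameters of the Rademacher sum $\sum\eps_ia_i$. Equivalently,
\begin{align}\label{rho a}
\rho_a(t)=\min\big\{\E|v|_2^2\,:\,\eps=y+v,\ \|y\|_a\le t,\ |v|_\infty\le12\big\},
\end{align}
where $y$ and $v$ are random vectors.

\begin{prp}\label{prp upper}
Let $b_i=c_ia_i$, where $c_i\in[1/2,1]$. Then for every $t>0$,
\[
\Psi_b(Ct)\le C\log\frac1{Q_a(U,t)}\qquad\text{and}\qquad\rho_b(Ct)\le C\log\frac1{Q_a(\eps,t)}.
\]
\end{prp}

\begin{prp}\label{prp lower}
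For every $t>0$ we have $\p(\|U\|_a\le Ct)\ge\exp(-C\Psi_a(t))$. If $\|\cdot\|$ is a norm, the same holds with $\Psi_a^\circ$.
\end{prp}

Both proofs use the following expansions.

\begin{lem}[Geometric series of copies]\label{lem series}
\leavevmode
\begin{enumerate}
\item[(i)] If $u\in[-1,1]^N$ is independent of $\eps$, then $u\eps=\sum_{k\ge1}2^{-k}\eps^{(k)}$ for some copies $\eps^{(k)}$ of $\eps$. In particular $U$ has this form.
\item[(ii)] $\eps=U'+U''$, where $U',U''$ are copies of $U$ with $|U'_i|+|U''_i|=1$ for all $i$.
\item[(iii)] If $\eta\in\{-1,1\}^N$ has independent coordinates and mean $z$, then $z-\eta=\sum_{k\ge1}2^{-k}(\eps^{(k)}+\tilde\eps^{(k)})$ for some copies $\eps^{(k)},\tilde\eps^{(k)}$ of $\eps$.
\item[(iv)] If $S$ has independent symmetric coordinates with $\p(|S_i|\ge1/2)\ge1/2$, then $\eps=\sum_{k\ge1}2^{1-k}(S^{(k)}+\tilde S^{(k)})$ for some copies $S^{(k)},\tilde S^{(k)}$ of $S$.
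\end{enumerate}
\end{lem}

\begin{proof}
For (i), write $u=\sum2^{-k}s^{(k)}$ with sign vectors $s^{(k)}$ depending on $u$, and set $\eps^{(k)}=s^{(k)}\eps$. For (ii), take $U$ independent of $\eps$ and set $U'_i=\eps_i|U_i|$, $U''_i=\eps_i(1-|U_i|)$.

For (iii) we work independently in each coordinate. A centered variable taking two values at distance $d$ has the form $\pm d(\mathbf 1_A-\p(A))$ with $\p(A)\le1/2$. Choose an event $A'$ disjoint from $A$ and of the same probability. Then
\[
d\big(\mathbf 1_A-\p(A)\big)=\frac d2\big(\mathbf 1_A-\mathbf 1_{A'}\big)+\frac d2\big(\mathbf 1_{A\cup A'}-\p(A\cup A')\big).
\]
The variable $\mathbf 1_A-\mathbf 1_{A'}$ is the average of two fair signs, which we take to be opposite outside $A\cup A'$. The last term is of the original type with $d/2$ in place of $d$. Start from $d=2$ and iterate.

For (iv), couple two copies $R,\tilde R$ of $|S|$, coordinate by coordinate, so that $\max(R_i,\tilde R_i)\ge1/2$. Take $\eps$ independent of them. Write $1/(2R_i+2\tilde R_i)=\sum2^{-k}s_i^{(k)}$ with signs $s_i^{(k)}$, and set $S^{(k)}=s^{(k)}\eps R$ and $\tilde S^{(k)}=s^{(k)}\eps\tilde R$.
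\end{proof}

We also need Talagrand's inequality \cite{Tal96}. It says that a random vector with relative entropy $p$ with respect to $\gamma_N$ can be coupled with a standard Gaussian vector at $L_2$ distance at most $\sqrt{2p}$. The uniform measure on $(-1,1)^N$ is the image of $\gamma_N$ under a $1$-Lipschitz bijection, so it satisfies the same inequality.

\begin{proof}[Proof of Proposition \ref{prp upper}]
Define
\[
\beta(s)=\min\big\{\|v\|_{L_2}\,:\,U=y+v,\ \|y\|_a\le s,\ |v|_\infty\le3\big\}.
\]
The choice $v=U$ shows that $\beta(s)$ is finite. By Lemma \ref{lem series}(i) and (ii), we have $(c_i\eps_i)_i=y+v$ with $\|y\|_a\le Cs$, $|v|_\infty\le6$ and $\|v\|_{L_2}\le2\beta(s)$. Dividing the $i$-th coordinate by $c_i$ gives
\begin{align}\label{rho beta}
\rho_b(Cs)\le16\beta(s)^2.
\end{align}

Let $\lambda=2^m$ be the least power of two with $\lambda^r\ge9$. Let $D=\sum_{l=1}^m2^{-l}\eps^{(l)}$, where the $\eps^{(l)}$ are independent copies of $\eps$. If $U$ is independent of $D$, then $D+U/\lambda$ is a copy of $U$. Take independent copies $D_j$ of $D$ and set $Z_J=\sum_{0\le j<J}\lambda^{-j}D_j$. We claim that
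\begin{align}\label{digits}
\sum_{j=1}^J\beta(\lambda^jt)^2\le6\log\frac1{Q_a(Z_J,t)}.
\end{align}

Fix $x\in E$ such that the event $\|\sum_i(Z_J)_ia_i-x\|\le t$ has probability $e^{-p}>0$, and condition $(D_j)_{j<J}$ on this event. Let $P_j=(D_0,\dots,D_{j-1})$. Let $p_j$ be the mean relative entropy of the law of $D_j$ given $P_j$ with respect to the law of $D$. By the chain rule, $\sum_jp_j=p$.

Take copies $U_j$ of $U$, independent of each other and of the digits. Given $P_j$, the relative entropy of $D_j+U_j/\lambda$ with respect to $U$ equals that of $D_j$ with respect to $D$. Applying Talagrand's inequality conditionally on $P_j$, we get
\[
D_j+U_j/\lambda=U_j'+v_j,\qquad\E|v_j|_2^2\le2p_j,\qquad|v_j|_\infty\le2,
\]
where $U_j'$ is a copy of $U$ independent of $P_j$.

Fix $j<J$, and put $s=\lambda^{j+1}t$ and $T=\sum_{j\le k<J}\lambda^{j-k}D_k$. Then
\[
T=U_j'+\Big(\sum_{j<k<J}\lambda^{j-k}U_k'-\sum_{j\le k<J}\lambda^{j-k-1}U_k\Big)+\sum_{j\le k<J}\lambda^{j-k}v_k.
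\]
Decompose each copy of $U$ in the parentheses as in the definition of $\beta(s)$. This gives $U_j'=T-y-e$, where
\[
\|y\|_a^r\le\frac{2s^r}{\lambda^r-1}\le\frac{s^r}4,\qquad|e|_\infty\le\frac{6+2\lambda}{\lambda-1}\le3,\qquad
\|e\|_{L_2}\le\frac{\beta(s)}4+\sum_{j\le k<J}\lambda^{j-k}\sqrt{2p_k}.
\]
Since $(P_j,-U_j')$ is a copy of $(P_j,U_j')$, we can extend it to a copy $(P_j,-U_j',T^*,y^*,e^*)$ of $(P_j,U_j',T,y,e)$. Both $T$ and $T^*$ complete the digits $P_j$ to a point of the same ball of radius $t$. Hence $\|T-T^*\|_a^r\le2(\lambda^jt)^r\le2s^r/9$. In the identity
\[
U_j'=\tfrac12(T-T^*-y+y^*)+\tfrac12(e^*-e),
\]
the first term therefore has $\|\cdot\|_a$ at most $s$. The second has coordinates bounded by $3$. It follows that $\beta(s)\le\|e\|_{L_2}$, and so
\[
\beta(\lambda^{j+1}t)\le2\sum_{j\le k<J}\lambda^{j-k}\sqrt{p_k}.
\]
By Young's convolution inequality, the squares of the right sides sum to at most $4(9/8)^2p\le6p$. This proves \eqref{digits}.

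The vector $Z_J$ is an independent summand of a copy of $U$, so $Q_a(Z_J,t)\ge Q_a(U,t)$. Letting $J\to\infty$, and using \eqref{rho beta} and the monotonicity of $\rho_b$, we obtain the first assertion. For the second, take $J=1$ and note that $Q_a(D,Ct)\ge Q_a(\eps,t)^m$.
\end{proof}

For the lower bound we will encode the correction $v$ in \eqref{rho a}. A coordinate which equals $1$ with a small probability $q$, and $0$ otherwise, contributes $q$ to $\rho_a$ but has entropy of order $q\log(1/q)$. The next lemma removes this logarithm by making large coordinates much rarer.

\begin{lem}[Smoothing the correction]\label{lem smooth}
For every $t>0$ there are $\sigma_i\ge0$ with $\sum\sigma_i^2=\rho_a(t)$ and the following property. Let $B$ be either $U$ or a vector $z-\eta$ as in Lemma \ref{lem series}(iii). Then $B=y+w'+w''$, where
\begin{align}\label{split}
\|y\|_a\le Ct,\qquad|w'|_\infty\le\delta,\qquad\|w_i'\|_{L_2}+\|w_i''\|_{L_4}\le C\sigma_i\quad(1\le i\le N)
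\end{align}
with $\delta=1/8$. If $\|\cdot\|$ is a norm, the same holds with $\rho_a^\circ$ in place of $\rho_a$.
\end{lem}

\begin{proof}
Suppose that a vector has a decomposition \eqref{split} into bounded random vectors. Then so does a series $\sum c_kB^{(k)}$ of its copies with $\sum|c_k|^r\le C$, with a new constant $C$ and with $\delta\sum|c_k|$ in place of $\delta$. By Lemma \ref{lem series}(i) and (iii), it suffices to decompose $\eps$ with $\delta=1/16$.

Let $\eps=y+v$ be optimal in \eqref{rho a}, with $v$ a function of $\eps$, and let $\sigma_i=\|v_i\|_{L_2}$. Take independent copies $\eps^{(l)}=y^{(l)}+v^{(l)}$, $1\le l\le M^2$, and set
\[
S=\frac1M\sum_l\eps^{(l)},\qquad w=\frac1M\sum_lv^{(l)}.
\]
Here $M\ge832$ is an absolute integer constant, chosen by the central limit theorem so that $\p(|S_i|\ge1/2)\ge1/2$. We have $\|S-w\|_a\le M^{2/r}t$, $\|w_i\|_{L_2}\le M\sigma_i$ and $|w_i|\le12M$.

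If $|w_i|>13/M$, then at least two of the numbers $|v_i^{(l)}|$ exceed $M^{-2}$. By independence and Chebyshev's inequality, this has probability at most $M^{12}\sigma_i^4$. Put $w_i'=w_i\mathbf 1_{\{|w_i|\le13/M\}}$ and $w''=w-w'$. Then $\|w_i''\|_{L_4}\le12M^4\sigma_i$, so $S$ satisfies \eqref{split} with $\delta=13/M$. By Lemma \ref{lem series}(iv), $\eps$ satisfies it with $\delta=52/M\le1/16$.

Now let $\|\cdot\|$ be a norm, let $\eps=y+v$ be optimal for $\rho_a^\circ(t)$, and again put $\sigma_i=\|v_i\|_{L_2}$. Let $\mathcal N$ be the noise operator on $\{-1,1\}^N$ with correlation $1/\sqrt3$. Then $\eps=\sqrt3\,\mathcal Ny+\sqrt3\,\mathcal Nv$. Convexity gives $\|\mathcal Ny\|_a\le t$, and Bonami's inequality \cite{Bon70} gives $\|\mathcal Nv_i\|_{L_4}\le\|v_i\|_{L_2}$. So we may take $w'=0$ and $w''=\sqrt3\,\mathcal Nv$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp lower}]
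We construct random vectors $B_0=U,B_1,B_2,\dots$ as follows. Use Lemma \ref{lem smooth} at radius $2^jt$ to write $B_j=y_j+w_j$, where $w_j=w_j'+w_j''$ and $\|y_j\|_a\le C2^jt$. Denote the corresponding numbers $\sigma_i$ by $\sigma_{j,i}$. Let $m_j\in\Z^N$ be a nearest integer vector to $2w_j$, and let $z_j=4w_j-2m_j\in[-1,1]^N$. Given everything constructed so far, sample $\eta_j\in\{-1,1\}^N$ with independent coordinates and mean $z_j$. Set
\[
n_j=2m_j+\eta_j,\qquad B_{j+1}=z_j-\eta_j.
\]
At the next step the lemma is applied conditionally on $z_j$. Its construction is measurable in $z_j$ and its bounds do not depend on $z_j$, so they also hold unconditionally.

We have $B_j=y_j+(n_j+B_{j+1})/4$ and $|B_j|_\infty\le2$. For $J$ large enough, therefore,
\begin{align}\label{decode}
\Big\|U-\sum_{j<J}4^{-j-1}n_j\Big\|_a=\Big\|\sum_{j<J}4^{-j}y_j+4^{-J}B_J\Big\|_a\le C_1t.
\end{align}
Let $I$ be the mutual information between $U$ and $(n_j)_{j<J}$. It is the mean relative entropy of the conditional law of $U$ with respect to its unconditional law. By \eqref{decode}, each conditional law is carried by a ball of radius $C_1t$. Hence
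\begin{align}\label{info}
Q_a(U,C_1t)\ge e^{-I}.
\end{align}

To bound $I$, use the chain rule and the fact that conditioning reduces entropy. A sign with mean $z$ has entropy at least $\log2-z^2$, and $H(n_j)\le\sum_i(H(m_{j,i})+\log2)$. Thus
\[
I\le\sum_{j<J}\Big(H(n_j)-H\big(n_j\,\big|\,U,n_0,\dots,n_{j-1},w_j\big)\Big)\le\sum_{j<J}\sum_{i=1}^N\Big(H(m_{j,i})+\E z_{j,i}^2\Big).
\]
Since $|z_{j,i}|\le4|w_{j,i}|$, we have $\E z_{j,i}^2\le C\sigma_{j,i}^2$. Since $|w'_{j,i}|\le1/8$, we have $|m_{j,i}|\le8|w''_{j,i}|$, and so $\E|m_{j,i}|\le\E m_{j,i}^4\le C\sigma_{j,i}^4$.

Now let $m$ be any integer valued variable with $\E|m|=\mu$. Geometric laws maximize entropy on the non-negative integers for a given mean, so
\[
H(m)\le\log(1+\mu)+\mu\log(1+1/\mu)+\min(1,\mu)\log2\le3\sqrt\mu.
\]
It follows that $H(m_{j,i})\le C\sigma_{j,i}^2$, and
\[
I\le C\sum_{j\ge0}\rho_a(2^jt)\le C_2\Psi_a(t/2).
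\]

It remains to center the ball in \eqref{info}. Let $A=\{u\in[-1,1]^N:\|\sum u_ia_i-x\|\le C_1t\}$. The set $(A-A)/2$ lies in $\{u\in[-1,1]^N:\|u\|_a\le2^{1/r}C_1t\}$. By the Brunn-Minkowski inequality its volume is at least that of $A$. Replacing $t$ by $2t$ completes the proof. For norms the same argument applies to $\rho_a^\circ$.
\end{proof}

The last ingredient controls the randomness in the sizes of the coefficients. For $w,v\in(0,\infty)^N$ let
\[
\Delta(w,v)=\sum_{i=1}^N\log_+\frac{w_i}{Lv_i}.
\]

\begin{lem}[Random scales]\label{lem scales}
Let $W$ have independent $L$-regular coordinates, let $F\ge0$ be a Borel function on $(0,\infty)^N$, and let $F^*(v)=\sup_w\big(F(w)-\Delta(w,v)\big)$. Then, with $\kappa=1/(324\log L)$,
\[
\E e^{\kappa F(W)}\cdot\E e^{-F^*(W)}\le1.
\]
\end{lem}

\begin{proof}
Let $Y$ have independent coordinates with density $\frac12e^{-|x|}$. Let $\chi$ be the convex function equal to $x^2/36$ for $|x|\le4$ and to $\frac29(|x|-2)$ otherwise. Maurey's inequality \cite{Mau91} states that $\E e^{f(Y)}\,\E e^{-g(Y)}\le1$ for bounded Borel functions satisfying $f(x)\le g(y)+\sum_i\chi(x_i-y_i)$ for all $x,y$.

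Write $W_i=\psi_i(Y_i)$ with $\psi_i$ increasing. The logarithm of the odds of $W_i$ at $\psi_i(x)$ equals $\operatorname{sign}(x)\log(2e^{|x|}-1)$, which is a $2$-Lipschitz function of $x$. Suppose that $L^k\le\psi_i(x)/\psi_i(y)<L^{k+1}$ for an integer $k\ge1$. Then \eqref{regular} gives $x-y\ge(k\log2)/2\ge k/3$, and so $\chi(x-y)\ge k\chi(1/3)=k/324$. In all cases, therefore,
\[
\kappa\log_+\frac{\psi_i(x)}{L\psi_i(y)}\le\chi(x-y).
\]
Put $\psi(x)=(\psi_i(x_i))_i$. Maurey's inequality applies to $f=\kappa\min(F\circ\psi,R)$ and $g=\kappa\min(F^*\circ\psi,R)$ for every $R>0$. Since $F^*\ge0$ and $\kappa\le1$, we have $g\le F^*\circ\psi$. Let $R\to\infty$.
\end{proof}

We can now prove the main theorem. In this proof the constants may depend on $L$.

\begin{proof}[Proof of Theorem \ref{thm main}]
A symmetric unimodal density is a mixture of uniform densities. So we may write $\xi=UV$, where $V\in(0,\infty)^N$ is independent of $U$. For $w\in(0,\infty)^N$ let $wa=(w_ia_i)_i$.

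\smallskip

\noindent{\bf The upper bound.} Fix $x\in E$ and let $q(v)=-\log\p(\|\sum U_iv_ia_i-x\|\le t)$. Given $w$ and $v$, choose integers $l_i$ such that $u_i=2^{l_i}v_i$ lies in $(w_i/(2L),w_i/L]$. If $l_i\le0$, then $v_iU_i$ has the law of $u_iU_i$ plus an independent variable. If $l_i>0$, then the density of $u_iU_i$ is at least $2^{-l_i}$ times that of $v_iU_i$. Therefore
\[
\log\frac1{Q_{ua}(U,t)}\le q(v)+\Delta(w,v).
\]
Apply Proposition \ref{prp upper} to $ua$, with $c_i=w_i/(2Lu_i)$. After rescaling by $2L$ we obtain
\[
F(w):=\Psi_{wa}(C_1t)/C_2\le q(v)+\Delta(w,v).
\]
Thus $F^*\le q$. As $F^*$ is non-decreasing in each variable and $|\xi_i|\le V_i$, we have $F^*(|\xi|)\le q(V)$. Lemma \ref{lem scales} and Jensen's inequality now give
\[
\p\big(\|X-x\|\le t\big)=\E e^{-q(V)}\le\E e^{-F^*(|\xi|)}\le e^{-\kappa\E F(|\xi|)}.
\]
By symmetry, $\rho_X=\E\rho_{|\xi|a}$. Hence $\E F(|\xi|)=\Psi_X(C_1t)/C_2$, as required. The bound with $\Psi_X^\circ$ follows because $\Psi_X^\circ\le\Psi_X$.

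\smallskip

\noindent{\bf The lower bound.} Write $\eps=U'+U''$ as in Lemma \ref{lem series}(ii), independently of $V$. Both $U'V$ and $U''V$ are copies of $\xi$. Let $\theta',\theta''$ be the corresponding minimizers in \eqref{def rho}, and let $v=\theta'U'+\theta''U''$. Then $|v|_\infty\le12$ and $\|\eps-v\|_{Va}\le2^{1/r}t$. Hence
\begin{align}\label{average}
\E\rho_{Va}(2^{1/r}t)\le4\rho_X(t),\qquad t>0,
\end{align}
and likewise for $\rho^\circ$. Apply Proposition \ref{prp lower} conditionally on $V$. By Jensen's inequality and \eqref{average},
\[
\p\big(\|X\|\le Ct\big)\ge\exp\big(-C\,\E\Psi_{Va}(t)\big)\ge\exp\big(-4C\,\Psi_X(2^{-1/r}t)\big).
\]
For norms the same argument applies to $\Psi_X^\circ$.
\end{proof}

Since $\rho_X$ is non-increasing, a lower bound for it at one radius gives a small ball estimate at all smaller radii. Here is an example.

\begin{cor}\label{cor lo}
Let $X$ be as in Theorem \ref{thm main}, and let $M,\sigma>0$. Assume that $\p(\|X\|\ge M)\ge1/2$, and that with probability at least $3/4$ one has $\|\sum\theta_iX_i\|\le\sigma|\theta|_2$ for all $\theta$. Then, with constants depending only on $C_K$ and $L$,
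\[
Q(X,tM)\le(Ct)^{cM^2/\sigma^2},\qquad t>0.
\]
In particular, if $\gamma_n(K)\le1/2$ and $K$ contains the centered Euclidean ball of radius $\omega$, then $\gamma_n(tK)\le(Ct)^{c\omega^2}$, with constants depending only on $C_K$.
\end{cor}

\begin{proof}
Let $s\le M/(2C_K)$. With probability at least $1/4$, every $\theta$ admissible for $\rho_X(s)$ satisfies $\sigma|\theta|_2\ge M/C_K-s$. Thus $\rho_X(s)\ge cM^2/\sigma^2$, and we integrate. For the last assertion, write a standard Gaussian vector as $\sum_{i\le n}\sum_{l\le m}m^{-1/2}g_{il}e_i$, with independent standard normal $g_{il}$. For large $m$, the law of large numbers allows us to take $M=1$ and $\sigma=2/\omega$.
\end{proof}

For convex $K$ the last assertion, with explicit constants, is due to Lata{\l}a and Oleszkiewicz \cite{LO05}.

\subsection{Stable vectors and Lemma \ref{lem scales}}

Let $0<\alpha<2$ and let $T$ be a countable set. Consider the symmetric $\alpha$-stable process
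\begin{align}\label{lepage}
X(s)=\sum_{j\ge1}\Gamma_j^{-1/\alpha}g_j\zeta_j(s),\quad s\in T,\qquad\|X\|=\sup_{s\in T}|X(s)|.
\end{align}
Here the $\Gamma_j$ are the arrival times of a standard Poisson process, the $g_j$ are i.i.d. standard normal, and the $\zeta_j$ are i.i.d. with values in $[-1,1]^T$. The three sequences are independent. Up to a scalar factor, the stable vectors of \cite{ALL09} have this form whenever their norm is a supremum of countably many functionals, for instance in the dual of a separable space; see \cite[Section 2]{ALL09}. Given $\pi=(\Gamma_j,\zeta_j)_j$, the process is Gaussian. Put
\[
\phi(t)=-\log\p\big(\|X\|\le t\big),\qquad\phi_\pi(t)=-\log\p\big(\|X\|\le t\,\big|\,\pi\big).
\]

\begin{thm}\label{thm stable}
Let $X$ be as in \eqref{lepage}. There are $c,C>0$, depending only on $\alpha$, such that for every $t>0$,
\begin{align}\label{quenched}
\E\exp\big(c\,\phi_\pi(Ct)\big)\le\exp\phi(t),\qquad\text{and hence}\qquad c\,\E\phi_\pi(Ct)\le\phi(t)\le\E\phi_\pi(t).
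\end{align}
Moreover, let $u$ be a positive function, regularly varying at $0$ with negative index. Then, as $t\to0$,
\begin{align*}
\liminf\phi(t)/u(t)>0&\iff\liminf\phi_\pi(t)/u(t)>0\ \text{ a.s.},\\
\limsup\phi(t)/u(t)<\infty&\iff\limsup\phi_\pi(t)/u(t)<\infty\ \text{ a.s.}
\end{align*}
\end{thm}

The two equivalences contain Conjecture 5.1 of \cite{ALL09} in this setting. One implication in each of them was proved there.

\begin{proof}
Assume first that $T$ is finite and that $\zeta_1$ takes finitely many values $a_1,\dots,a_N$, each with positive probability. Given $\pi$, the vector $X$ has the law of $\sum g_iV_ia_i$, where
\[
V_i^2=\sum_{j:\ \zeta_j=a_i}\Gamma_j^{-2/\alpha}.
\]
The $V_i^2$ are independent positive $(\alpha/2)$-stable variables. The sum of two independent copies of $V_i^2$ has the law of $2^{2/\alpha}V_i^2$, so
\[
\p(V_i\le s)\le\p(V_i\le2^{1/\alpha}s)^2.
\]
For the odds of $V_i$ this says that $1+1/h(s)\ge(1+1/h(2^{1/\alpha}s))^2$. Hence $V_i$ is $L$-regular with $L=\max(2,2^{1/\alpha})$.

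Let $q(v)=-\log\p(\|\sum g_iv_ia_i\|\le t)$. By Anderson's inequality, $q$ is non-decreasing in each $v_i$. Comparing Gaussian densities shows that multiplying $v_i$ by $k\ge1$ increases $q$ by at most $\log k$. Therefore $F(w):=q(w/L)\le q(v)+\Delta(w,v)$ for all $w,v$. Lemma \ref{lem scales} gives
\begin{align}\label{discrete}
\E\exp\big(\kappa\,\phi_\pi(Lt)\big)\le\exp\phi(t).
\end{align}

Next let $T$ be finite and $\zeta_1$ arbitrary. Round the $\zeta_j$ to a grid of mesh $1/m$, and denote the resulting functions by $\phi^{(m)}$ and $\phi_\pi^{(m)}$. Since $\sum\Gamma_j^{-2/\alpha}<\infty$ almost surely, the conditional covariances converge. So both the conditional and the unconditional laws converge weakly. The portmanteau theorem gives
\[
\phi_\pi(2Lt)\le\liminf_m\phi_\pi^{(m)}(2Lt),\qquad\limsup_m\phi^{(m)}(2t)\le\phi(t).
\]
By \eqref{discrete} and Fatou's lemma, the first inequality of \eqref{quenched} holds with $c=\kappa$ and $C=2L$. For countable $T$, exhaust it by finite sets and use monotone convergence. The rest of \eqref{quenched} follows from Jensen's inequality and the identity $\E e^{-\phi_\pi(t)}=e^{-\phi(t)}$.

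Finally, apply Markov's inequality to this identity and to the first inequality of \eqref{quenched}. By the Borel-Cantelli lemma, almost surely, for all large $k$,
\[
c\,\phi_\pi(C2^{-k})-2\log k\le\phi(2^{-k})\le\phi_\pi(2^{-k})+2\log k.
\]
The functions $\phi$ and $\phi_\pi$ are monotone, $u$ is regularly varying, and $\log k=o(u(2^{-k}))$. Both equivalences follow.
\end{proof}

\section{Littlewood-Offord type estimates for independent summands}\label{sec lo}

We now drop all assumptions on the summands except independence and symmetry.

\begin{thm}\label{thm lo}
Let $X_1,\dots,X_N$ be independent symmetric random vectors in $E$, and let $X=\sum X_i$. Then for every $t>0$,
\begin{align}\label{lo upper}
Q(X,t)\le\exp\big(-\rho_X(Ct)/C\big).
\end{align}
Assume in addition that $X_i=\eps_ia_i$ for all $i$, or that $\p(X_i=0)\ge1/2$ for all $i$. Then
\begin{align}\label{lo lower}
Q(X,t)\ge\exp\big(-C\,\Psi_X(t/C)\big).
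\end{align}
The constant $C$ depends only on $C_K$.
\end{thm}

For a norm and a Rademacher sum, \eqref{lo upper} is a form of Talagrand's convex distance inequality \cite{Tal95}. Summands which are not symmetric, such as those in \cite{FGG16}, can be treated through $Q(X,t)^2\le Q(X-X',2C_Kt)$, where $X'$ is an independent copy of $X$.

The two bounds match, up to constants, whenever $\rho_X(2s)\le\gamma\rho_X(s)$ for all $s$ and a fixed $\gamma<1$, because $\Psi_X$ is then at most a multiple of $\rho_X$. In general the gap reflects arithmetic structure, and both ends are attained. Take $E=\R$ and $X=\sum_{i\le N}2^{-i}\eps_i$. For small $t$, uniformly in $N$, the quantity $\rho_X(t)$ is of order $1$ and $\Psi_X(t)$ is of order $\log(1/t)$. The exponent $-\log Q(X,t)$ is of order $\min(N,\log(1/t))$.

The proof reduces \eqref{lo upper} to Rademacher sums. The reduction is a functional form of Talagrand's control by two points \cite[Section 3]{Tal95}, and we follow his induction.

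\begin{lem}[Conditioning on the summands]\label{lem two}
For $\mathbf X=(X_1,\dots,X_N)$ and $t>0$,
\[
\E\frac1{Q_{\mathbf X}(\eps,2^{1/r}t)}\le\frac1{Q(X,t)^2}.
\]
\end{lem}

\begin{proof}
For $x,y,z\in E^N$, let $k(x;y,z)$ be the number of indices $i$ with $x_i\notin\{y_i,z_i\}$. We claim that if $G>0$ and $u,v\ge0$ are bounded Borel functions, with $G$ bounded away from zero and
\begin{align}\label{hyp}
G(x)\ge2^{-k(x;y,z)}u(y)v(z)\qquad\text{for all }x,y,z,
\end{align}
then $\E G(\mathbf X)^{-1}\cdot\E u(\mathbf X)\cdot\E v(\mathbf X)\le1$.

For $N=1$ we may assume that $\sup u=\sup v=1$. Then $G\ge f:=\max(1/2,u,v)$. Since $1/f\le3-2f$, the product is at most $(3-2\E f)(\E f)^2\le1$. For $N>1$, fix the first $N-1$ coordinates of $x,y,z$ and apply the case $N=1$ to the last one. This shows that $(\E_NG^{-1})^{-1}$, $\E_Nu$ and $\E_Nv$ satisfy \eqref{hyp} on $E^{N-1}$, where $\E_N$ denotes integration over $X_N$. The claim follows by induction.

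Take $G(x)=Q_x(\eps,2^{1/r}t)$ and $u(x)=v(x)=Q_x(\eps,t)$. These functions are upper semicontinuous and at least $2^{-N}$. To check \eqref{hyp}, split $\sum\eps_ix_i$ into three independent parts: a subsum of $\sum\eps_iy_i$, a subsum of $\sum\eps_iz_i$, and $k=k(x;y,z)$ other terms. The first two parts lie in suitable balls of radius $t$ with probabilities at least $u(y)$ and $v(z)$. The third takes a fixed value with probability at least $2^{-k}$. This proves \eqref{hyp}. Finally, $\E u(\mathbf X)\ge Q(X,t)$ by symmetry.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm lo}]
By symmetry, $\rho_X=\E\rho_{\mathbf X}$. The second assertion of Proposition \ref{prp upper}, Jensen's inequality and Lemma \ref{lem two} give
\[
\rho_X(C_1t)\le C\,\E\log\frac1{Q_{\mathbf X}(\eps,2^{1/r}t)}\le2C\log\frac1{Q(X,t)},
\]
which is \eqref{lo upper}.

If $\eps$ and $U$ are independent, then $(\eps+U)/2$ is a copy of $U$. Hence $Q_a(\eps,2t)\ge Q_a(U,t)$, and Proposition \ref{prp lower} gives \eqref{lo lower} for Rademacher sums.

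If $\p(X_i=0)\ge1/2$ for all $i$, we may write $X_i=\frac12(\eps_i-\eps_i')Y_i$. Here $\eps'$ is a copy of $\eps$, and $\eps$, $\eps'$ and $\mathbf Y=(Y_i)_i$ are independent. Conditioning on $\mathbf Y$ and using the Rademacher case, we get
\[
\p\big(\|X\|\le2^{1/r}t\big)\ge\E\,Q_{\mathbf Y}(\eps,t)^2\ge\exp\big(-2C\,\E\Psi_{\mathbf Y}(t/C)\big).
\]
The vectors $(\eps-\eps')/2$ and $(\eps+\eps')/2$ have the same law and disjoint supports, and their sum is $\eps$. Using them in place of $U'$ and $U''$ in the proof of \eqref{average} gives $\E\rho_{\mathbf Y}(2^{1/r}s)\le4\rho_X(s)$ for all $s>0$. This proves \eqref{lo lower}.
\end{proof}

\end{document}
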